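\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}

\begin{document}
\title{A Global Separation Theorem for Euler--Lagrange Networks on Arbitrary Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies whether a network of mechanical agents needs velocity measurements to be coordinated globally. The agents have known smooth models with Euclidean position coordinates and any number of degrees of freedom, and they may be underactuated and nonholonomic. The leader, if there is one, stays in a compact set and sends its state to the agents that hear it. We prove that if a distributed state-feedback protocol makes a compact set globally asymptotically stable, then so does a time-invariant position-feedback protocol on the same directed graph. The given protocol may be dynamic and may contain signum terms. Each agent adds a reduced-order observer and at most two scalar states. After a finite time the network runs the given protocol with estimated velocities. We also determine the graphs on which it always suffices to substitute estimates for velocities: every edge between followers must lie on a directed cycle. On any other graph, there is a globally stabilizing protocol for which substitution causes finite escape, whatever observers are used.
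\end{abstract}

\section{Introduction}

Distributed controllers for Euler--Lagrange agents are usually designed first with full state information, as in \cite{Mei}. Velocity measurements are then removed by an argument adapted to the particular protocol, see, for example, \cite{Ren}. Global results are hard to obtain in this way, because the Coriolis forces are quadratic in the missing variables. Yang, Fang, Chen, Jiang and Cao \cite{Yang} name the absence of a separation principle as a central obstacle. They address it for two-link arms and one tracking law by a triangular change of velocity coordinates. Agents with more degrees of freedom and underactuated agents are left there for future work.

For a single mechanical system, globally convergent velocity observers are available along trajectories that exist for all time \cite{AOV,Stamnes}. Reduced-order observers with switched gains are studied in \cite{CDL,Ferguson}. Global position-feedback designs have been proposed for particular control laws, for fully actuated systems in \cite{Romero,Loria,Ferguson} and for wheeled robots in \cite{Do}. A convergent observer cannot, however, be combined with an arbitrary stabilizer, since the plant may escape before the estimate is accurate.

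For general nonlinear systems, stabilizability and uniform observability give semiglobal output-feedback stabilization \cite{TP}, and the global statement is false \cite{MPD}. It can be recovered under further hypotheses, such as contraction \cite{Gokhale}. The closest result to ours is that of Praly and Astolfi \cite{PA}. They obtain global stabilization of a single system by assuming that the norm of its state can be estimated, and by tuning a high-gain observer with that estimate.

A network poses a further difficulty. The accuracy required of one agent's observer depends on the size of the states of all the agents it influences. On a directed graph, those agents may have no way to report back.

The goal of this paper is to settle the separation problem for networks of mechanical agents with known models, a bounded leader and a compact target set. Theorem~\ref{th1} shows that, on every directed graph, global asymptotic stabilization by state feedback implies global asymptotic stabilization by position feedback. No growth, passivity or input-to-state stability condition is imposed on the protocol. Theorem~\ref{th2} characterizes the graphs on which plain substitution of estimates always suffices. Having a spanning tree is not enough for this.

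The construction has three parts. First, we show that a mechanical system together with its observer always admits a norm estimator. The underlying estimate is related to the classical derivative bounds for second-order equations of quadratic growth \cite{Hartman}, and its use for gain tuning follows \cite{PA}. Second, the estimate is spread through each strongly connected component by a version of max-consensus \cite{Cortes} that outruns any finite escape. Third, a component whose state is large temporarily replaces the signals it receives by a stored nominal trajectory. The threshold for doing so is moved by an internal clock, a device akin to the time-varying blending of controllers in \cite{PP}.

Section~II describes the network and the problem. Section~III constructs the observers and the control law, and Section~IV proves the main results. Section~V applies them to rigid and elastic-joint manipulators. Section~VI concludes.

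Notations: $|\cdot|$ is the Euclidean norm and $|x|_{\cA}$ is the distance from $x$ to $\cA$. A function is \emph{proper} if its sublevel sets are compact. A set-valued map is \emph{regular} if it is upper semicontinuous with nonempty compact convex values. Solutions are locally absolutely continuous, and differential inequalities hold almost everywhere. We often use that a maximum of finitely many such functions has, almost everywhere, the derivative of any function that attains it. We fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.

\section{Network model}

\subsection{Dynamics of the Agents}

The followers $i=1,\dots,N$ are described by
\begin{equation}\label{model}
\dot q_i=A_i(q_i)\nu_i,\qquad
M_i(q_i)\dot\nu_i+C_i(q_i,\nu_i)\nu_i+R_i(q_i)\nu_i+G_i(q_i)=B_i(q_i)u_i ,
\end{equation}
where $q_i\in\R^{n_i}$ is measured and $\nu_i$ is not. All coefficients are smooth, $M_i$ is symmetric positive definite, $C_i$ is linear in $\nu_i$, and $\nu_i^T(\dot M_i-2C_i)\nu_i=0$. The columns of $A_i$ are an orthonormal basis of the admissible velocities, so $A_i=I$ in the absence of constraints. The friction matrix $R_i$ may vanish, and $B_i$ may have any rank. No coefficient has to be bounded.

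Put $v_i=\dot q_i$ and $E_i=\nu_i^TM_i\nu_i$. Then $|v_i|=|\nu_i|$ and $\dot v_i=f_i(q_i,\nu_i,u_i)$, where $f_i$ is smooth, affine in $u_i$ and of degree at most two in $\nu_i$. Also $\dot E_i=2\nu_i^T(B_iu_i-G_i-R_i\nu_i)$. Hence, on each bounded set of pairs $(q_i,u_i)$, there is a constant $k$ such that
\begin{equation}\label{mech}
|\dot v_i|\le k(1+|v_i|^2),\qquad \dot E_i\le k(1+E_i).
\end{equation}

Follower $i$ hears the nodes in a set $\cN_i\subset\{0,\dots,N\}\setminus\{i\}$, where $0$ is the leader. These sets define an arbitrary fixed directed graph.

\begin{assumption}\label{as1}
The leader satisfies $\dot x_0\in F_0(x_0)$ and $x_0\in\Omega$, with $F_0$ regular and $\Omega$ compact. From every point of $\Omega$, some solution stays in $\Omega$ for all $t\ge0$. The followers that hear the leader receive $x_0$.
\end{assumption}

This covers bounded references with unknown bounded acceleration. A network without a leader corresponds to a single point $\Omega$.

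\subsection{The State-Feedback Protocol}

Let $w_i$ be the controller state of follower $i$, if it has one. Write $x_i=(q_i,\nu_i,w_i)$ and $x=(x_0,\dots,x_N)$. We are given a protocol
\begin{equation}\label{prot}
(u_i,\dot w_i)\in K_i\big(x_i,(x_j)_{j\in\cN_i}\big),
\end{equation}
where each $K_i$ is regular on the whole Euclidean space of its arguments. Continuous laws and the usual regularizations of signum laws \cite{Filippov} have this form. A compact set is called \emph{globally asymptotically stable} (GAS) if it is Lyapunov stable and every maximal solution exists on $[0,\infty)$ and converges to it.

\begin{assumption}\label{as2}
A compact set $\cA$ is GAS for the network \eqref{model}, \eqref{prot}.
\end{assumption}

We use the following converse theorem \cite[Ch.~7]{GST}. Let $F$ be regular and let a compact set $\cA$ be GAS for $\dot x\in F(x)$ restricted to a closed set $X$. Then there are a smooth $V$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that
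\begin{equation}\label{conv}
\alpha_1(|x|_{\cA})\le V(x)\le\alpha_2(|x|_{\cA}),\qquad
\nabla V(x)^Tf\le-V(x)\quad(x\in X,\ f\in F(x)).
\end{equation}

A set of nodes $\cJ\ni0$ is \emph{autonomous} if it contains all nodes heard by its members. We shall supply the maps $K_i$ with signals other than the true states. A motion of $\cJ$ is \emph{$\delta$-accurate} at a given time if every argument supplied to $K_i$, $i\in\cJ\setminus\{0\}$, is within $\delta$ of the state that it replaces.

\begin{lemma}\label{lemV}
For each autonomous $\cJ$ there is a smooth proper $V_{\cJ}\ge0$, vanishing exactly on the projection $\cA_{\cJ}$ of $\cA$, with the following property. For all $\rho,\varepsilon>0$ there is $\delta>0$ such that $\dot V_{\cJ}\le-V_{\cJ}+\varepsilon$ whenever $|x_{\cJ}|\le\rho$ and the motion is $\delta$-accurate.
\end{lemma}

\begin{proof}
By \eqref{conv}, solutions of the full network satisfy $|x(t)|_{\cA}\le\alpha_1^{-1}(e^{-t}\alpha_2(|x(0)|_{\cA}))$. Every solution of the subnetwork $\cJ$ extends to a solution of the full network with $|x(0)|_{\cA}=|x_{\cJ}(0)|_{\cA_{\cJ}}$. Thus $\cA_{\cJ}$ is GAS for the subnetwork, and the converse theorem gives $V_{\cJ}$. If no $\delta$ worked, we could take violations with $\delta\to0$ and pass to a convergent subsequence. Regular maps are locally bounded and have closed graphs, so the limit would contradict \eqref{conv} for $V_{\cJ}$.
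\end{proof}

We also fix one solution $x^*:\R\to\cA$ of the state-feedback network, and a Lipschitz constant $\lambda\ge1$ for it. To obtain $x^*$, take any solution and apply the Arzel\`a--Ascoli theorem to its time shifts. A locally uniform limit of solutions of a regular inclusion is again a solution \cite{Filippov}. If the network has an equilibrium, $x^*$ can be taken constant.

\subsection{Problem Formulation}

In a \emph{position-feedback protocol}, follower $i$ uses only the positions and controller states of itself and of the followers it hears, together with $x_0$ if $0\in\cN_i$. The problem is to find a finite-dimensional time-invariant protocol of this kind whose closed loop has a compact GAS set projecting onto $\cA$. Convergence is required from all initial states, including those of the controllers.

\section{Output-feedback design}

The design is carried out for each strongly connected component $\cC$ of the follower graph. Let $\cU$ consist of the leader and all followers outside $\cC$ that have a directed path to $\cC$. Both $\cU$ and $\cU\cup\cC$ are autonomous, and we write $V=V_{\cU\cup\cC}$. The component is called \emph{gated} if $\cU\ne\{0\}$. The functions $\ell,\chi,D,T$ below depend on $\cC$.

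\subsection{Observer Design}

Let $y_{ij}$ be the signal that follower $i\in\cC$ uses in place of $x_j$. It is specified in the next subsection. With new states $\xi_i\in\R^{n_i}$ and $r_i\in\R$, define
\[
\hat v_i=\xi_i+\ell(r_i)q_i,\qquad
\hat x_i=(q_i,A_i^T\hat v_i,w_i),\qquad
z_i=\big(q_i,\hat v_i,w_i,(y_{ij})_{j\in\cN_i}\big),
\]
and $\hat x_0=x_0$. The observer is
\begin{align}
\dot r_i&=-\tanh r_i+D(z_i)+\sum_{j\in\cN_i\cap\cC}\ell(r_j)\psi(r_j-r_i),\label{r}\\
\dot\xi_i&=-\ell(r_i)\hat v_i-\ell'(r_i)\dot r_iq_i+\hat f_i,\qquad
\hat f_i=\chi(z_i)f_i(q_i,A_i^T\hat v_i,u_i),\label{xi}
\end{align}
where $\dot r_i$ in \eqref{xi} stands for the right side of \eqref{r}. Here $\ell$ is smooth, positive and nondecreasing, $\chi$ is a smooth cutoff, and $D\ge0$ is smooth. It follows that
\begin{equation}\label{vhat}
\dot{\hat v}_i=\ell(r_i)(v_i-\hat v_i)+\hat f_i .
\end{equation}
We use $\hat v_i$ in place of $\xi_i$ as a global coordinate. The error $e_i=\hat v_i-v_i$ satisfies $|\hat x_i-x_i|\le|e_i|$.

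Put $\bar r=\max_{i\in\cC}r_i$. The sum in \eqref{r} is nonnegative and vanishes when $r_i=\bar r$. Therefore
\begin{equation}\label{rbar}
\dot r_i\ge D(z_i)-\tanh r_i\ge-1,\qquad
-1\le\dot{\bar r}\le\max_{i\in\cC}D(z_i)-\tanh\bar r .
\end{equation}

\subsection{Observer-Based Control Law Design}

The control law is
\begin{equation}\label{law}
(u_i,\dot w_i)\in K_i\big(\hat x_i,(y_{ij})_{j\in\cN_i}\big).
\end{equation}
We set $y_{ij}=\hat x_j$ if $j\in\cC$ or if $\cC$ is not gated.

In a gated component, choose a root $o$ and a directed spanning tree of $\cC$. Let $\pi(i)\in\cN_i$ be the parent of $i$, and put $\pi(o)=o$. Each member has a scalar clock
\begin{equation}\label{clock}
\dot c_i=\psi(r_i-1)-\big(1-\psi(r_i-1)\big)\tanh c_i+\ell(r_i)(c_{\pi(i)}-c_i),
\end{equation}
and uses
\begin{equation}\label{gate}
y_{ij}=(1-\theta_i)\hat x_j+\theta_ix_j^*(c_i),\qquad
\theta_i=\psi\big(r_i-T(c_i)\big),\qquad j\in\cN_i\setminus\cC .
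\end{equation}
The threshold $T>1$ is smooth and periodic. Gate $i$ is \emph{open} if $r_i\le T(c_i)$ and \emph{closed} if $r_i\ge T(c_i)+1$. For a component that is not gated, we put $c_i\equiv0$ and regard all gates as open. The closed loop is a regular inclusion without algebraic loops.

Let $\mu$ be the maximum of $|c_i-c_o|/\operatorname{depth}(i)$ over $i\ne o$, with $\mu=0$ if there are no such clocks. At an index attaining this maximum, $|c_i-c_o|-|c_{\pi(i)}-c_o|\ge\mu$. Hence
\begin{equation}\label{mu}
\dot\mu\le2-\frac{\min_{i\in\cC}\ell(r_i)}{N}\,\mu ,
\end{equation}
and the term $2$ can be dropped when all $r_i\ge2$.

On an interval where all gates of $\cC$ are open, we evaluate $V$ along $(x_{\cU},x_{\cC})$. On an interval where all are closed, we evaluate it along $(x^*_{\cU}(c_o),x_{\cC})$. In the second case $\dot c_o=1$. This curve is therefore a motion of $\cU\cup\cC$ in which the members of $\cU$ receive exact arguments, and it is $\delta$-accurate if
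\begin{equation}\label{acc}
|e_i|\le\delta\quad(i\in\cC),\qquad \lambda N\mu\le\delta .
\end{equation}
In the first case, \eqref{acc} gives $\delta$-accuracy provided that the followers $j\in\cU$ have open gates and $|e_j|\le\delta$.

\subsection{Choice of the Gains}

If the motion is $1$-accurate and $|e_i|\le1$, then $z_i$ is bounded in terms of $V$. Choose $Z\ge2$ such that, in this situation, $V\le2$ implies $|z_i|\le Z-1$. Put $\chi(z)=1-\psi(|z|-Z+1)$.

The first step is to make $r_i$ an estimate of the size of the agent's state. This is not automatic, because an agent can move very fast while $q_i$ and $\hat v_i$ stay bounded.

\begin{lemma}\label{lemW}
There are constants $W^*,\ell_0>0$, proper locally Lipschitz functions $W_i(x_i,\hat v_i)\ge W^*$, and a smooth $D\ge0$ vanishing for $|z|\le Z-1$, with the following property. For every $\ell\ge\ell_0$ and all signals $y_{ij}$,
\begin{equation}\label{norm}
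W_i(t)-r_i(t)\le\max\{W^*+1,\ W_i(0)-r_i(0)-t/2\},\qquad i\in\cC .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $i$, since common choices of $W^*,\ell_0,D$ are obtained by enlarging them. Put $s=|z|$. By \eqref{law}, $u$ and $\dot w$ are bounded in terms of $s$. So there is a continuous nondecreasing $k(s)\ge1$ for which \eqref{mech} holds and $|\dot w|,|\hat f|\le k(s)$. Because of the cutoff, also $|\hat f|\le k(Z)$.

Take a smooth odd $\vartheta$ with $0\le\vartheta'\le1$, $\vartheta'=1$ on $[-Z,Z]$ and $\vartheta'=0$ outside $[-Z-1,Z+1]$. Then $|\vartheta|\le Z+1$. Define
\[
\langle v\rangle=\sqrt{1+|v|^2},\qquad
p=\frac{v^T\hat v}{\langle v\rangle},\qquad
Y=\log(1+E)-\frac{\vartheta(p)}{\langle v\rangle}.
\]
By \eqref{mech}, the time derivatives of $1/\langle v\rangle$ and $v/\langle v\rangle$ have norms at most $k(s)$ and $k(s)\langle v\rangle$, respectively. Using \eqref{vhat},
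\[
\frac{\dot p}{\langle v\rangle}\ge
\ell\Big(\frac{|v|^2}{\langle v\rangle^2}-\frac{p}{\langle v\rangle}\Big)-k(s)(1+s).
\]
If $|v|\ge4(Z+1)$, the factor multiplying $\ell$ is at least $1/2$ wherever $\vartheta'(p)\ne0$. Consequently
\begin{equation}\label{Y}
\dot Y\le k(s)(s+Z+3)-\tfrac12\ell\,\vartheta'(p)\qquad\text{if }|v|\ge4(Z+1).
\end{equation}

Choose a smooth increasing unbounded $Q:[0,\infty)\to(0,\infty)$ such that $Y<Q(|q|)$ whenever $|v|<4(Z+1)$. An upper bound on $Y$ and $Q(|q|)$ bounds $q$ and $v$. We can therefore choose an increasing diffeomorphism $g$ of $\R$ such that $\max\{Y,Q(|q|)\}\le\sigma$ implies $|v|+1\le g(\sigma)$. With $W^*>\max\{Q(Z),Z,g^{-1}(Z)\}$, put
\[
W=\max\{W^*,\ Y,\ Q(|q|),\ |w|,\ g^{-1}(|\hat v|)\}.
\]
This function is proper. Let $\ell_0\ge2k(Z)(2Z+3)+4$. We claim that $D$ can be chosen so that
\begin{equation}\label{Wdot}
\dot W\le D(z)-2\qquad\text{whenever }W>W^*.
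\end{equation}

If $s\le Z$, then $W=Y$. Hence $|v|\ge4(Z+1)$ and $\vartheta'(p)=1$, and \eqref{Y} gives $\dot W\le-2$. If $s>Z$, there are four cases.
\begin{itemize}
\item If $W=Y$, then \eqref{Y} applies and $\dot W\le k(s)(s+Z+3)$.
\item If $W=Q(|q|)$, then $|v|\le g(Q(s))$ and $\dot W\le g(Q(s))\max_{[0,s]}Q'$.
\item If $W=|w|$, then $\dot W\le k(s)$.
\item If $W=g^{-1}(|\hat v|)$, then $|\hat v|\ge|v|+1$. By \eqref{vhat}, $\frac{d}{dt}|\hat v|\le-\ell+k(Z)\le0$.
\end{itemize}
Each bound is a continuous function of $s$ that does not involve $\ell$. Thus \eqref{Wdot} holds if $D$ is large enough on $|z|\ge Z$.

Now suppose that $W-r>W^*+1$. If $W>W^*$, then \eqref{rbar} and \eqref{Wdot} give $\dot W-\dot r\le-1$. If $W=W^*$, then $r<-1$ and $\dot W-\dot r\le-\tanh1<-1/2$. This proves \eqref{norm}.
\end{proof}

Enlarge $\ell_0$ so that $\ell_0\ge4N$ and $\ell_0-1$ is a Lipschitz constant of each $f_i$ in $\nu_i$, for $|q_i|,|\nu_i|\le Z$ and the inputs that occur when $|z_i|\le Z$. Then
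\begin{equation}\label{quiet}
|z_i|\le Z-1,\ |e_i|\le1\quad\Longrightarrow\quad
D(z_i)=0,\quad\tfrac{d}{dt}|e_i|\le-|e_i| .
\end{equation}

Fix $a_*\ge\max\{W^*+1,2N+4\}$ larger than the norm of every point of $\cA$ and $\Omega$. For $a\ge a_*$, consider the region
\begin{equation}\label{region}
W_i\le3a\quad(i\in\cC),\qquad|x_{\cU}|,|\hat x_{\cU}|\le a .
\end{equation}
Let $b(a)\ge1$ be a nondecreasing bound on $D(z_i)+1$, $|e_i|$ and $|\dot v_i|+|\hat f_i|$ in this region, for all values of the gates and clocks. By Lemma~\ref{lemV}, there is a nonincreasing $\delta(a)\in(0,1]$ such that $\delta(a)$-accuracy in this region implies
\begin{equation}\label{margin}
\dot V\le-V+1 .
\end{equation}
Neither $b$ nor $\delta$ depends on $\ell$ or $T$. Put $\Gamma(a)=5\lambda N^2a\,b(a)^2/\delta(a)$ and choose $\ell$ such that
\begin{equation}\label{gain}
\ell\ge\max\{\ell_0,\Gamma(a_*)\}\ \text{ on }\R,\qquad
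\ell(a/2)\ge\Gamma(a)\ \text{ for all }a\ge a_* .
\end{equation}

A solution is \emph{$\Lambda$-calibrated} at a given time if
\[
W_i-r_i\le\Lambda\quad(i\in\cC),\qquad\mu\le\Lambda,\qquad|x_{\cU}|,|\hat x_{\cU}|\le\Lambda .
\]
This implies $r_i\ge-\Lambda$. The next lemma shows that all members of $\cC$ raise their gains before the state can grow appreciably.

\begin{lemma}\label{lemF}
Let a solution be $\Lambda$-calibrated on $[t_0,t]$, and suppose that $a:=\max\{\bar r(t),a_*\}\ge\Lambda$. Suppose also that $t\ge t_0+1$ or $\bar r(t)\ge\bar r(t_0)+1$. Then:
\begin{enumerate}
\item[(i)] if $\bar r(t)\ge a_*$, then $r_i(t)\ge\bar r(t)/2$ for all $i\in\cC$;
\item[(ii)] \eqref{acc} holds at time $t$ with $\delta=\delta(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $b=b(a)$, $\Gamma=\Gamma(a)$ and $\Delta=1/b$. On $[t-1,t]\cap[t_0,t]$ we have $\bar r\le a+1$ by \eqref{rbar}. So \eqref{region} holds there, and $\dot{\bar r}\le b$. Either of the two alternatives now gives $t-\Delta\ge t_0$.

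Suppose that $\bar r(t)=a$. Then $\bar r(t-\Delta)\ge a-1$, so some $r_j$ is at least $a-2$ throughout $[t-\Delta,t]$. Assume that $r_j\ge h$ on $[s,t]$, where $a/2\le h\le a$, and that $i\in\cC$ hears $j$. Whenever $r_i\le h-1$ on this interval, \eqref{r} and \eqref{gain} give
\[
\dot r_i\ge\Gamma-1\ge4aN/\Delta .
\]
Since $r_i\ge-a$, it follows that $r_i\ge h-1$ on $[s+\Delta/(2N),t]$. Every member of $\cC$ is reached in at most $N-1$ such steps. Hence $r_i\ge a-N-1\ge a/2$ on $[t-\Delta/2,t]$ for all $i\in\cC$, which proves (i).

We conclude that $\ell(r_i)\ge\Gamma$ on $[t-\Delta/2,t]$. If $\bar r(t)<a_*$, the same inequality follows directly from \eqref{gain}. By \eqref{vhat}, \eqref{mu} and $e^{-\sigma}\le1/\sigma$,
\[
|e_i(t)|\le be^{-\Gamma\Delta/2}+\frac b\Gamma\le\frac{3b^2}{\Gamma},\qquad
\mu(t)\le ae^{-\Gamma\Delta/(2N)}+\frac{2N}{\Gamma}\le\frac{4Nab}{\Gamma}.
\]
The definition of $\Gamma$ gives (ii).
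\end{proof}

\begin{lemma}\label{lemH}
There is a nondecreasing $H$, independent of $T$ and with $H(a)>a$, such that the following holds. Let a solution be $a_*$-calibrated from time $t_1-1$ on, and let $\bar r(t_1)\le a$, where $a\ge a_*$. On an interval $I$ starting at $t_1$, suppose that either
\begin{enumerate}
\item[(a)] all gates of $\cC$ are closed, or
\item[(b)] all gates of $\cC$ and $\cU$ are open, and $|e_j|\le\delta(H(a)+1)$ for the followers $j\in\cU$.
\end{enumerate}
Then $\bar r\le H(a)$ on $I$. For $t\in I$ with $t\ge t_1+H(a)$, we have $\bar r\le1$, $V\le2$, $|z_i|\le Z-1$ and $|e_i|\le1$.
\end{lemma}

\begin{proof}
Let $\bar V(a)$ bound $V$ on \eqref{region}. Let $\bar D(a)$ bound $D(z_i)$ over $1$-accurate motions with $|e_i|\le1$ and $V\le\bar V(a)+1$. Take both bounds nondecreasing, and set
\[
\tau=\log(1+\bar V(a)),\qquad h=a+(\bar D(a)+1)\tau,\qquad H(a)=\tau+2h .
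\]
As long as $\bar r\le H(a)+1$, Lemma~\ref{lemF} and (a) or (b) give \eqref{margin}. Thus $V(t)\le1+\bar V(a)e^{-(t-t_1)}$. By \eqref{rbar}, $\bar r\le h$ up to time $t_1+\tau$. After that time $V\le2$, so $|z_i|\le Z-1$ and $\dot{\bar r}\le-\tanh\bar r$. The level $H(a)+1$ is therefore never reached, and $\bar r\le1$ after a further time $2h$.
\end{proof}

It remains to choose the threshold. Define in turn
\[
T_1=H(a_*)+1,\quad a_1=2T_1+2,\quad a_2=H(a_1)+1,\quad T_2=H(a_2)+1,\quad a_3=2T_2+2,
\]
and put $L=H(H(a_3))$ and $\epsilon=1/(3b(a_2))$. Let $T:\R\to[T_1,T_2]$ be smooth, of period $2L+3$, with
\begin{equation}\label{T}
T=T_1\ \text{ on }[-L-1,0],\qquad T=T_2\ \text{ on }[\epsilon,L+1].
\end{equation}

\begin{remark}
A constant threshold would keep the state bounded, but the gates might stay partly open forever. The low phase of $T$ brings the component into a known bounded set. The high phase leaves room for the whole transient of the given protocol from that set.
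\end{remark}

\section{Main results}

\begin{theorem}\label{th1}
Consider the agents \eqref{model} on any directed graph, under Assumptions~\ref{as1} and~\ref{as2}. For the position-feedback protocol of Section~III, the compact set
\[
\cA_e=\{x\in\cA,\ e_i=0,\ r_i=0,\ c_i=0\ \text{ for }i=1,\dots,N\}
\]
is GAS. Along each solution there is a finite time after which $y_{ij}=\hat x_j$ on every edge and the errors $e_i$ decay exponentially. Follower $i$ uses $n_i+2$ additional states if its component is gated, and $n_i+1$ otherwise.
\end{theorem}

\begin{proof}
Order the components so that each comes after all those that have a path to it. Fix a maximal solution, defined on $[0,t_{\max})$.

\emph{Step 1: There is no finite escape.} Suppose that $t_{\max}<\infty$. We show by induction that the variables of each component $\cC$ are bounded. Those of $\cU$ are bounded by the induction hypothesis. By \eqref{norm} and \eqref{mu}, the solution is then $\Lambda$-calibrated on $[0,t_{\max})$ for some $\Lambda$. Since the $W_i$ are proper and $|\dot c_o|\le1$, it suffices to bound $\bar r$ from above.

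If $\bar r$ is not bounded above, it tends to infinity, because $\bar r+t$ is nondecreasing. Lemma~\ref{lemF} then applies at all times close to $t_{\max}$. If $\cC$ is gated, all its gates are closed at these times, by (i). If it is not gated, its only outside signal is the exact state $x_0$. In both cases (ii) gives \eqref{margin}. So $V$ is bounded, and hence so are the $z_i$. By \eqref{rbar}, $\dot{\bar r}$ is bounded, a contradiction.

The whole solution is thus bounded, and by Assumption~\ref{as1} it can be continued. Therefore $t_{\max}=\infty$.

In Steps 2 and 3 we prove, again by induction, that each component is bounded on $[0,\infty)$, that its gates are eventually open, and that its variables $e_i,r_i,c_i$ tend to zero. Assume this for the components before $\cC$. Lemma~\ref{lemV} then gives $x_{\cU}\to\cA_{\cU}$. Together with \eqref{norm} and \eqref{mu}, this shows that the solution is $a_*$-calibrated from some time $t_0-1$ on. If $\cC$ is not gated, Lemma~\ref{lemH}(b) applies on $[t_0,\infty)$, and we pass to Step 3.

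\emph{Step 2: The gates open permanently.} Let $\cC$ be gated. Increase $t_0$ so that, from then on, the followers $j\in\cU$ have open gates and $|e_j|\le\delta(T_2)$.

Suppose that $\bar r(t_1)\le a_*$ for some $t_1\ge t_0$. The gates are open at $t_1$. As long as they stay open, Lemma~\ref{lemH}(b) gives $\bar r\le H(a_*)<T_1$. So they stay open forever, and Lemma~\ref{lemH}(b) applies on $[t_1,\infty)$.

It remains to exclude that $\bar r>a_*$ for all $t\ge t_0$. In that case Lemma~\ref{lemF} gives $r_i\ge\bar r/2\ge2$ for all $i\in\cC$. Hence $\dot c_o=1$, and $\mu\to0$ by \eqref{mu}.

We use the following observation. Suppose that all $T(c_i)\le T'$ on an interval, and that $\bar r\le a$ at its start, where $a\ge a_*$. Put $a'=2T'+2$. All gates are closed whenever $\bar r\ge a'$. By Lemma~\ref{lemH}(a), $\bar r$ cannot exceed $a'$ throughout the first $H(a)$ time units, and each later excursion above $a'$ is bounded by $H(a')$. Thus $\bar r\le H(a')$ on the interval once $H(a)$ time units have passed.

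With $T'=T_2$, the observation shows that eventually $\bar r\le H(a_3)$. Choose $t_2$ such that $c_o(t_2)$ is a multiple of the period of $T$, and so large that
\[
\bar r\le H(a_3),\qquad|c_i-c_o|\le\epsilon\qquad\text{on }[t_2-L-1,\infty)\subset[t_0,\infty).
\]
We follow the solution through three intervals.
\begin{itemize}
\item On $[t_2-\epsilon-L,\,t_2-\epsilon]$, all $T(c_i)$ equal $T_1$, by \eqref{T}. The observation gives $\bar r(t_2-\epsilon)\le H(a_1)=a_2-1$.
\item While $\bar r\le a_2$, we have $\dot{\bar r}\le b(a_2)=1/(3\epsilon)$. Hence $\bar r(t_2+2\epsilon)\le a_2$.
\item On $[t_2+2\epsilon,\,t_2+2\epsilon+L]$, all $T(c_i)$ equal $T_2$. The gates are open at the start. They stay open, because Lemma~\ref{lemH}(b) gives $\bar r\le H(a_2)<T_2$.
\end{itemize}
Since $L\ge H(a_2)$, Lemma~\ref{lemH} gives $\bar r\le1$ at the end of the third interval. This contradicts $\bar r>a_*$.

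\emph{Step 3: Convergence.} By Lemma~\ref{lemH}, we eventually have $V\le2$, $|z_i|\le Z-1$ and $|e_i|\le1$. So $x_{\cC}$ is bounded. By \eqref{quiet}, $e_i$ decays exponentially and $D(z_i)=0$. By \eqref{rbar}, the quantity $m=\max_{i\in\cC}|r_i|$ then satisfies $\dot m\le-\tanh m$ and tends to zero. Once all $r_i\le1$, \eqref{clock} gives the same inequality for $\max_{i\in\cC}|c_i|$. This completes the induction. Applying Lemma~\ref{lemV} to the set of all nodes, with $\varepsilon$ arbitrarily small, we obtain $x\to\cA$.

\emph{Step 4: Stability.} Let $V_{\rm all}$ be the function of Lemma~\ref{lemV} for the set of all nodes. For small $\eta>0$, consider the neighborhood of $\cA_e$ on which $V_{\rm all}$ and all $|e_i|,|r_i|,|c_i|$ are less than $\eta$. There all gates are open and $|z_i|\le Z-1$. As in Step 3, the largest $|e_i|$, the largest $|r_i|$ and the largest $|c_i|$ do not increase. If the initial errors are small enough, Lemma~\ref{lemV} also gives $\dot V_{\rm all}\le-V_{\rm all}+\eta/2$. A solution that starts close enough to $\cA_e$ therefore never leaves this neighborhood.
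\end{proof}

We next ask when observers alone suffice. By \emph{plain substitution} we mean a position-feedback protocol in which the maps $K_i$ receive the true positions, protocol states and leader state, while the followers' velocities are replaced by estimates. The observers may have any finite dimension and any regular dynamics. Their estimates are continuous functions of the variables available to the agent. An agent may also run its own observers for its neighbors.

\begin{theorem}\label{th2}
For a directed graph, the following are equivalent.
\begin{enumerate}
\item[(i)] Every edge between followers lies on a directed cycle.
\item[(ii)] For all agents \eqref{model} and protocols \eqref{prot} on this graph that satisfy Assumptions~\ref{as1} and~\ref{as2}, some plain substitution has a compact GAS set projecting onto $\cA$.
\end{enumerate}
If (i) fails, there is a smooth protocol for the agents $\ddot q_k=u_k$ that makes the origin GAS and for which every plain substitution has a solution with finite escape time.
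\end{theorem}

\begin{proof}
Under (i) no component is gated, so (ii) follows from Theorem~\ref{th1}.

Suppose that follower $i$ hears follower $j$ and that there is no path from $i$ to $j$. Take $\Omega=\{0\}$ and scalar agents $\dot q_k=\nu_k$, $\dot\nu_k=u_k$. Give $j$ a controller state $\omega$, and give $i$ two controller states $\alpha,\beta$. With $y=q_j-\omega$ and $p=(1+\beta^2)(y-\alpha)$, let
\[
\dot\omega=\nu_j+y,\qquad\dot\alpha=-y+4p,\qquad\dot\beta=-\beta+\beta^2\tanh^2p .
\]
Let $u_i=-q_i-\nu_i+\beta$, and $u_k=-q_k-\nu_k$ for $k\ne i$.

If $\nu_j$ is replaced by $\nu_j-d(t)$ in the equation for $\omega$, then
\[
\dot y=-y+d,\qquad
\dot p=(1+\beta^2)(d-4p)+\frac{2\beta\dot\beta}{1+\beta^2}\,p .
\]
Since $|2\beta|\le1+\beta^2$ and $|\dot\beta|\le2(1+\beta^2)$, we can write
\begin{equation}\label{p}
\dot p=(1+\beta^2)\big(d-\gamma(t)p\big),\qquad2\le\gamma(t)\le6 .
\end{equation}

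Under state feedback $d=0$. Then \eqref{p} and $\tanh^2p\le|p|$ give $\frac{d}{dt}(|\beta|+|p|)\le-(|\beta|+|p|)$. The variables $(q,\nu,y)$ obey a stable linear system driven by $\beta$. As $(q,\nu,y,p,\beta)$ are global coordinates, the origin is GAS.

Now take any plain substitution. The initial estimate of $\nu_j$ does not depend on $\nu_j(0)$, so we can arrange that $d(0)=7$. Follower $j$ and the nodes with a path to $j$ form a subnetwork that does not contain $i$. Fix a solution of this subnetwork and a time $t_1>0$ such that $d\ge6$ on $[0,t_1]$. Then initialize follower $i$ with $p(0)=1$ and $\beta(0)>\max\{4,4/t_1\}$. By \eqref{p}, $p\ge1$ on $[0,t_1]$ as long as the solution exists. Since $\tanh^21>1/2$, we get $\dot\beta\ge\beta^2/4$. The solution therefore escapes no later than $4/\beta(0)<t_1$.
\end{proof}

The global part of the proof of Theorem~\ref{th1} rests on the two inequalities \eqref{mech}. The exponent two in the first cannot be increased, even for one agent that satisfies the second. Unlike the counterexamples in \cite{MPD}, the following one has no finite escape under bounded inputs.

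\begin{proposition}
Let $\kappa>0$, let $J$ be the rotation of $\R^2$ by a right angle, and write $\phi=\psi(|v|-1)$. The origin of
\[
\dot q=v,\qquad\dot v=\phi\,\big(|v|^{1+\kappa}Jv+v+u\big)-(1-\phi)(q+v)
\]
is GAS under $u=-q-2v$. No finite-dimensional continuous feedback $\dot\zeta=g(\zeta,q)$, $u=h(\zeta,q)$ makes a compact subset of $\{q=v=0\}$ GAS.
\end{proposition}

\begin{proof}
The state feedback gives $\frac{d}{dt}(|q|^2+|v|^2)=-2|v|^2$, and LaSalle's principle applies.

Suppose that such a position feedback exists. Since $q=v=0$ is a solution for every input, $\dot\zeta=g(\zeta,0)$ has a compact GAS set. Start $\zeta$ in that set. By \eqref{conv} and continuity, there are $\varepsilon,\bar u>0$ such that $|u|\le\bar u$ as long as $|q|\le\varepsilon$. Take $q(0)=0$ and $|v(0)|=\rho\ge2\bar u+2$. While $|q|\le\varepsilon$, we have $|v|\ge\rho e^{t/2}$ and
\[
\frac{d}{dt}\Big(q+\frac{Jv}{|v|^{1+\kappa}}\Big)=O(|v|^{-\kappa}),
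\]
because the gyroscopic term cancels $\dot q$. Integration gives $|q|=O(\rho^{-\kappa})$ uniformly in time. For large $\rho$, the position never reaches the level $\varepsilon$, and $|v|\to\infty$.
\end{proof}

\section{Application to manipulators}

Consider arms with link angles $p_i\in\R^n$, for any $n$ and with different parameters. Either all are rigid and fully actuated, and we put $d=2$, or all follow the elastic-joint model of \cite{Spong}, and we put $d=4$. The elastic arms are underactuated, and their measured position $q_i$ consists of the link and motor angles. In both cases $(p_i,\dots,p_i^{(d-1)})$ are global state coordinates, and $p_i^{(d)}$ is an invertible affine function of $u_i$.

Let the leader $x_0=(p_0,\dots,p_0^{(d-1)})$ satisfy Assumption~\ref{as1}, with $p_0^{(d)}$ unknown but subject to a known bound. Let the graph have a spanning tree rooted at the leader. Put
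\[
\eta_i=\Big(\frac{d}{dt}+1\Big)^{d-1}p_i,\qquad s_i=\sum_{j\in\cN_i}(\eta_i-\eta_j).
\]
These are smooth functions of the states. Following the signum designs in \cite{Mei,Yang}, choose $u_i$ so that $\dot\eta_i\in-s_i-k\operatorname{Sign}(s_i)$, where $k$ bounds every entry of $\dot\eta_0$ and $\operatorname{Sign}(0)=[-1,1]$. This protocol has the form \eqref{prot}.

To check Assumption~\ref{as2}, treat one joint at a time. Let $\mathcal L$ be the follower block of the Laplacian. It is a nonsingular M-matrix, so $\varpi^T=\mathbf 1^T\mathcal L^{-1}$ has positive entries. In
\[
\dot s_i=\sum_{j\in\cN_i}(\dot\eta_i-\dot\eta_j),
\]
the signum term of $i$ dominates that of each neighbor, as well as $\dot\eta_0$, whenever $s_i\ne0$. Hence $\frac{d}{dt}|s_i|\le-\sum_j\mathcal L_{ij}|s_j|$, and
\[
\frac{d}{dt}\sum_i\varpi_i|s_i|\le-\sum_i|s_i| .
\]
So $\eta_i-\eta_0$ decays exponentially, and with it $p_i-p_0$ and its first $d-1$ derivatives. The compact set on which they all vanish is GAS.

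Theorem~\ref{th1} now gives distributed global asymptotic tracking without measurement of any follower velocity. No partial differential equation for a velocity transformation has to be solved.

\begin{remark}
This treats the tracking problem of \cite{Yang} for any number of joints and for a class of underactuated agents. The leader here must be bounded, whereas \cite{Yang} allows unbounded leader trajectories. We also claim no global exponential rate.
\end{remark}

\section{Conclusion}

For networks of mechanical agents with known models, a bounded leader and a compact target set, global stabilization by state feedback implies global stabilization by position feedback on the same directed graph. Observers alone suffice for every protocol exactly when each edge between followers lies on a cycle. Otherwise, gating the links that enter the downstream components is enough.

The controllers run in a distributed way, but their gains are chosen offline from Lyapunov functions of the network and may be very large. Useful gain bounds for specific protocols remain to be found. Noncompact target sets, such as those of leaderless consensus, are also left open.

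\end{document}
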